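\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Output-Sensitive Complexity of Dynamic PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
This paper continues the study of adversarial edge orders begun in [P.~Lofgren. On the Complexity of the Monte Carlo Method for Incremental PageRank. IPL 2014]. On some orders, every algorithm that keeps a table of approximate PageRanks is known to be slow, because the table must change often. We prove a converse that applies to each update sequence separately.

Take a directed graph with $n$ nodes and $m_0$ edges, a constant teleport probability, and any sequence of $T\le n^{O(1)}$ edge insertions and deletions. Let $W_\kappa$ be the least cost of keeping every PageRank correct to a factor $\kappa$, for a competitor who knows the future, computes for free, and pays only the outdegree of a node each time it overwrites that node's entry. For constant $\alpha>0$, we give a randomized online algorithm that keeps every PageRank correct to a factor $1+\alpha$ in total time $\tilde O(m_0+T+W_\kappa)$, where $\kappa=1+\Theta(1/\log n)$. For polylogarithmic outdegree this is instance optimal, up to polylogarithmic factors in time and a logarithmic factor in accuracy. If queries suffice, the competitor may be less accurate than we are: we answer $(1+\alpha)$-approximate queries in time $n^{o(1)}$, with total update time $n^{o(1)}(m_0+T+W_2)$. Both results hold against an adaptive adversary. Under the OMv conjecture, the dependence on outdegree cannot be improved polynomially.

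\section{Introduction}
Bahmani, Chowdhury, and Goel \cite{bcg} maintain PageRank by storing $R$ random walks from each node, as in the Monte Carlo method \cite{alno}, and rerouting walks when an edge arrives. With teleport probability $\epsilon$ and $m$ edges arriving in random order, the expected rerouting work is $O(nR\epsilon^{-2}\ln m)$. They asked what happens for other orders.

Two negative answers are known. Lofgren \cite{lofgren} feeds half of the nodes into the root of a $d$-ary tree and inserts the tree depth first. When $H_d(1-\epsilon)>1$, where $H_d$ is the harmonic number, this forces $\Omega(Rnm^{\log_d(H_d(1-\epsilon))})$ reroutings. Jayaram, \L\k{a}cki, Mitrovi\'c, Onak, and Sankowski \cite{jlmos} attach two large stars to the leaves of such a tree, with suitable edge multiplicities. They obtain $O(n)$ insertions on which any algorithm that keeps a constant-factor approximation of every PageRank in memory needs time $n^{2-\beta}$, for any fixed $\beta>0$. They ask whether this can be bypassed, for instance by giving up explicit maintenance or by going beyond the worst case.

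These two examples are hard for different reasons. In the second, the PageRanks of the stars keep rising and falling, and there is no way to avoid writing them down. In Lofgren's example, the stored walks move a great deal while the answer barely does: even the exact PageRank vector undergoes only $O(n\log n)$ coordinate changes. So one can ask for a single algorithm whose time on \emph{every} sequence is close to the amount of change which that sequence forces on the answer. We give such an algorithm (Theorems \ref{thm:table} and \ref{thm:general}). Without being told which case it is in, it runs in nearly linear time on Lofgren's examples. It also runs in nearly linear expected time on random orders, and on adversarial arrival times in $[0,1]$ perturbed by Laplace noise of inverse polylogarithmic scale (Theorem \ref{thm:orders}).

We know of no earlier guarantee of this kind for dynamic PageRank. Besides rerouting walks, the main method is to push residuals, which Zhang, Lofgren, and Goel \cite{zlg} analyze for random orders and for undirected graphs. Instance optimality has been studied for estimating one score in a static graph \cite{tw,bjtwy}. The offline minimum number of output changes is the benchmark in online tracking \cite{yz} and in competitive recourse \cite{bbls}. There it is compared with the number of changes made by an online algorithm. Here it must also pay for the time spent finding them.

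Our guarantees have limits. A change at a node is charged its outdegree, although indegrees are unrestricted. Theorem \ref{thm:omv} shows that, under OMv, some such charge is needed. Because of it, we do not subsume the polylogarithmic update time of \cite{jlmos} for undirected graphs of large degree. For explicit tables, we hold the competitor to a finer accuracy than our own. We have not tried to make the polylogarithmic factors small.

\section{Result and Theory}
Graphs are directed, have no parallel edges, and share a fixed set of $n$ nodes. A node has a loop exactly when it has no edge to another node, so each outdegree $d(v)$ is at least $1$. An update inserts or deletes an edge between distinct nodes and adjusts the loop at its tail. There are $m_0\ge n$ initial edges, counting loops, and $T\le n^{O(1)}$ updates.

The teleport probability $\epsilon\in(0,1)$ is a constant, and $\gamma=1-\epsilon$. A teleport lands on $v$ with probability $b(v)/B$, for fixed weights $b(v)\ge1$ with sum $B\le n^{O(1)}$. Ordinary PageRank is the case $b\equiv1$. A large weight on one node gives personalized PageRank, up to any inverse polynomial additive error. The PageRank vector is $\pi=\epsilon x/B$, where
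\begin{equation}\label{eq:pr}
x(v)=b(v)+\gamma\sum_{u\to v}f(u),\qquad f(u)=\frac{x(u)}{d(u)}.
\end{equation}
Note that $x(v)\ge1$, $f(v)\ge1/n$, and $\sum_v x(v)=B/\epsilon$. A subscript $t$ refers to the graph after $t$ updates.

Two positive numbers are \emph{within $\kappa$} of each other if their ratio lies in $[1/\kappa,\kappa]$. A \emph{$\kappa$-accurate table} is a sequence of vectors $\tilde\pi_0,\dots,\tilde\pi_T$ with $\tilde\pi_t(v)$ within $\kappa$ of $\pi_t(v)$ for all $t$ and $v$. A \emph{write} is a pair $(t,v)$ with $\tilde\pi_t(v)\ne\tilde\pi_{t-1}(v)$, and its \emph{cost} is $d_t(v)$. Over all $\kappa$-accurate tables for the given sequence, let $N_\kappa$ be the least number of writes and $W_\kappa$ the least total cost.

Arithmetic on reals has unit cost. Both $\tilde O(\cdot)$ and $\poly(\cdot)$ hide powers of $\log n$. High probability means $1-n^{-c}$ for any desired constant $c$. The adversary may choose each update after seeing everything the algorithm has done so far, in which case $W_\kappa$ refers to the sequence that actually occurs.

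We begin with the version that has polylogarithmic overhead.

\begin{thm}\label{thm:table}
Let $\alpha>0$ be a constant, $h=\lceil2\lg n\rceil$, and $\kappa=(1+\alpha)^{1/(3h)}$. There is a randomized online algorithm that, with high probability, keeps a $(1+\alpha)$-accurate table in total time
\[\tilde O(m_0+T+W_\kappa).\]
\end{thm}

For example, if all outdegrees are polylogarithmic, the time is $\tilde O(m_0+T+N_\kappa)$. Any algorithm that reads its input and keeps a $\kappa$-accurate table needs time $\Omega(m_0+T+N_\kappa)$, even if it was designed for this one sequence.

The difficulty is cancellation. An update sends an increase along some paths and a decrease along others, and the two may cancel at the entrance to a large region. Propagating one of them into that region is work that the competitor never pays for. We will use a power iteration that is allowed to move only a few coordinates far from their old values. We will evaluate the other coordinates by sampling, without storing them. This takes three lemmas, in which all of $\Lambda$, $K$, and $1/\eta$ lie between $1$ and $n^{O(1)}$.

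The sampling uses the \emph{backward walk}. At a node $w$, this walk stops with probability $b(w)/x(w)$ and moves to an in-neighbor $u$ with probability $\gamma f(u)/x(w)$. These sum to $1$ by \eqref{eq:pr}. For a path $p=(v_0,\dots,v_\ell)$ with edges $v_i\to v_{i-1}$, let $\mu(p)=\prod_{i=1}^{\ell}\gamma/d(v_i)$. By telescoping, the backward walk from $v_0$ begins with $p$ with probability $\mu(p)x(v_\ell)/x(v_0)$, and it equals $p$ with probability $\mu(p)b(v_\ell)/x(v_0)$. Hence, if $P$ is the transition matrix of the simple random walk on the graph,
\begin{equation}\label{eq:tail}
\Pr[\text{at least $\ell$ steps}]=\frac{\gamma^\ell\sum_u x(u)P^\ell(u,v_0)}{x(v_0)}\le\gamma^\ell B/\epsilon .
\end{equation}

We do not know $f$, but we will know a \emph{$\Lambda$-guide}, meaning a vector $g$ with $g(v)$ within $\Lambda$ of $f(v)$ for all $v$. A graph is \emph{stored with} $g$ if, besides searchable adjacency lists, each node has a balanced search tree of its in-neighbors $u$ with weights $g(u)$ and subtree sums. Drawing an in-neighbor in proportion to its weight takes time $O(\log n)$. Changing $g(u)$ takes time $O(d(u)\log n)$.

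Substituting $g$ for $f$ in each step of the backward walk would compound the errors along the path. The backtracking walk of Sinclair and Jerrum \cite{sj} avoids this.

\begin{lem}\label{lem:sample}
Suppose a graph is stored with a $\Lambda$-guide. For any node $v$ and constant $c\ge1$, we can
\begin{itemize}
\item[(a)] sample the backward walk from $v$, up to total variation distance $n^{-c}$, in time $\poly(\Lambda)$;
\item[(b)] compute a number within $e^\eta$ of $f(v)$, with high probability, in time $\poly(\Lambda,1/\eta)$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:tail}, we can choose $L=\Theta(\log n)$ so that the backward walk takes at most $L$ steps with probability $\zeta\ge1-n^{-c}/2$. Form the following tree, without building it. Its root is the path $(v)$. A path $p$ with last node $w$ has an \emph{end vertex} as a child, joined by an edge of weight $\mu(p)b(w)/x(v)$. If $p$ has fewer than $L$ steps, it also has a child $pu$ for each in-neighbor $u$ of $w$, joined by an edge of weight
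\[\mu(p)\gamma g(u)/x(v)=\mu(pu)d(u)g(u)/x(v).\]
At $p$, the weights toward the parent, the end vertex, and the child $pu$ are proportional to $d(w)g(w)$, $b(w)$, and $\gamma g(u)$, whenever those neighbors exist. So a step of the weighted random walk on this tree takes time $O(\log n)$.

The true backward walk descends the tree and uses at most $L+1$ of its edges. The weight $\omega(e)$ of an edge is within $\Lambda$ of the probability that it is used, with equality for edges to end vertices. Therefore the total weight is at most $\Lambda(L+1)$, and the total weight of the edges at or below any edge $e$ is at most $\Lambda^2(L+1)\omega(e)$. Write $\deg$ for weighted degree. For a function $\phi$ on the vertices, write $\nabla_e\phi$ for its difference across $e$. Cauchy--Schwarz along paths from the root gives
\begin{align*}
\sum_p\deg(p)\bigl(\phi(p)-\phi(\mathrm{root})\bigr)^2
&\le(L+1)\sum_e(\nabla_e\phi)^2\sum_{p\text{ below }e}\deg(p)\\
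&\le2\Lambda^2(L+1)^2\sum_e\omega(e)(\nabla_e\phi)^2 .
\end{align*}
So the lazy weighted walk has spectral gap $\Omega(1/(\Lambda L)^2)$. The root has degree at least $1/\Lambda$, and the end vertices have total degree $\zeta$. Thus the root and the set of end vertices each have stationary probability $\Omega(1/(\Lambda^2L))$. Started at the root, the walk reaches any inverse polynomial distance from stationarity in $O(\Lambda^2L^2\log n)$ steps.

The stationary distribution conditioned on the end vertices is the law of the backward walk conditioned on taking at most $L$ steps. Repeating until we obtain an end vertex, at most $O(\Lambda^2L\log n)$ times, proves (a).

For (b), increase $c$ until $\zeta\ge e^{-\eta/3}$. The stationary probability of the root, divided by that of the end vertices, is
\[\frac{b(v)+\gamma\sum_{u\to v}g(u)}{\zeta\,x(v)}.\]
The numerator is stored. By Hoeffding's inequality, $\poly(\Lambda,1/\eta)$ independent runs estimate each of the two probabilities within $e^{\eta/3}$. This determines $x(v)$, and hence $f(v)$, within $e^\eta$.
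\end{proof}

Now let $G'$ result from $G$ by $k\ge1$ updates, and let primes denote quantities in $G'$. For a set of nodes $Y$, put $\vol(Y)=\sum_{v\in Y}d'(v)$. Fix $K$ and $\eta$, and define
\[S=\{v: f'(v)\text{ is not within $K$ of }f(v)\},\qquad s=\vol(S).\]
We want a guide for $G'$ in time roughly $k+s$, without knowing $S$. The vector $f'$ is the fixed point of the map
\[F(z)(v)=\frac1{d'(v)}\Bigl(b(v)+\gamma\sum_{u\to v\text{ in }G'}z(u)\Bigr).\]
Let $K_1=Ke^{\eta/2}$ and $I(v)=[f(v)/K_1,\,K_1f(v)]$, and set
\[M=\frac{3KnB}{\epsilon},\qquad\tau=\frac{\eta}{8Kn},\qquad r=\Bigl\lceil\frac4\epsilon\ln\frac{4M}{\epsilon\tau}\Bigr\rceil,\qquad\delta=\frac\eta{8r}.\]
Then $r=O(\log n)$ and $\delta\le\epsilon/4$. A \emph{trial with budget $\sigma\ge1$} starts from $z_0=f$ and $Y_0=\emptyset$, and performs the following round for $i=1,\dots,2r$.
\begin{enumerate}
\item Take any vector $y_i$ with $y_i(v)$ within $e^\delta$ of $F(z_{i-1})(v)$ for all $v$.
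\item Call $v$ an \emph{outlier} if $y_i(v)\notin I(v)$. Its \emph{excess} is $\dist(y_i(v),I(v))$, and its \emph{score} is any number within $2$ of its excess. Scan the outliers with $d'(v)\le\sigma$ by decreasing score. Add them to an initially empty set $Y_i$ until none remain or $\vol(Y_i)\ge(1+8/\epsilon)\sigma$.
\item \emph{Clip} every outlier $v\notin Y_i$, by letting $z_i(v)$ be the point of $I(v)$ nearest to $y_i(v)$. At all other nodes let $z_i(v)=y_i(v)$.
\end{enumerate}
Thus $\vol(Y_i)\le(2+8/\epsilon)\sigma$, and $z_i(v)\in I(v)$ for all $v\notin Y_i$. The trial \emph{succeeds} if nothing is clipped in rounds $r+1,\dots,2r$.

\begin{lem}\label{lem:trial}
For any choices of the vectors $y_i$ and the scores:
\begin{itemize}
\item[(a)] if a trial succeeds, then $z_{2r}(v)$ is within $e^{\eta/2}$ of $f'(v)$ for all $v$;
\item[(b)] if $\sigma\ge s$, then the trial succeeds.
\end{itemize}
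\end{lem}

\begin{proof}
We measure the distance to a slowly growing box around $f'$. Let
\[J_i(v)=[e^{-i\delta}f'(v),\,e^{i\delta}f'(v)],\qquad\Phi_i(z)=\sum_v d'(v)\dist(z(v),J_i(v)).\]
Let $w(v)$ be the point of $J_{i-1}(v)$ nearest to $z_{i-1}(v)$. The map $F$ is monotone, and $F(\lambda f')$ lies between $f'$ and $\lambda f'$ for every scalar $\lambda>0$. So $F(w)(v)\in J_{i-1}(v)$ for all $v$. Each node $u$ has $d'(u)$ out-edges, so
\[\sum_v d'(v)\,|F(z_{i-1})(v)-F(w)(v)|\le\gamma\,\Phi_{i-1}(z_{i-1}).\]
Write $y_i(v)=\lambda_vF(z_{i-1})(v)$, with $\lambda_v$ within $e^\delta$ of $1$. Then $\lambda_vF(w)(v)\in J_i(v)$, and therefore
\begin{equation}\label{eq:contract}
\Phi_i(y_i)\le e^\delta\gamma\,\Phi_{i-1}(z_{i-1})\le e^{-3\epsilon/4}\,\Phi_{i-1}(z_{i-1}).
\end{equation}
We will also use $2r\delta=\eta/4$ and the fact that, since $\eta\le1$,
\begin{equation}\label{eq:margin}
e^{\eta/2}-e^{\eta/4}\ \ge\ e^{-\eta/4}-e^{-\eta/2}\ \ge\ \eta/8.
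\end{equation}

(a) A coordinate with $z(v)\in I(v)$ contributes at most $2Knx(v)+x'(v)$ to $\Phi_i(z)$, and these bounds sum to at most $M$. So $\Phi_0(z_0)\le M$ and $\Phi_i(z_i)\le\Phi_i(y_i)+M$. Since $e^{-3\epsilon/4}\le1-\epsilon/2$, every trial has $\Phi_r(z_r)\le2M/\epsilon$. If the next $r$ rounds clip nothing, then \eqref{eq:contract} and the choice of $r$ give $\Phi_{2r}(z_{2r})<\tau$. Each $z_{2r}(v)$ is then at distance less than $\tau\le\eta f'(v)/8$ from $J_{2r}(v)$, and \eqref{eq:margin} gives the claim.

(b) For $v\notin S$, \eqref{eq:margin} shows that $J_i(v)\subseteq I(v)$, with a margin of at least $\eta f(v)/(8K)\ge\tau$ at both ends. So clipping such a node does not increase $\Phi_i$. Moreover, if such a node is an outlier, then the distance from $y_i(v)$ to $J_i(v)$ is at least its excess plus $\tau$.

Suppose round $i$ clips a node of $S$. Every node of $S$ has $d'(v)\le s\le\sigma$, so the scan must have stopped with $\vol(Y_i)\ge(1+8/\epsilon)\sigma$. Hence $\vol(Y_i\setminus S)\ge8\sigma/\epsilon$. Let $\theta$ be the least score in $Y_i$. The nodes of $Y_i\setminus S$ have excess at least $\theta/2$, so $\Phi_i(y_i)\ge4\sigma\theta/\epsilon$. The clipped nodes of $S$ have excess at most $2\theta$, so clipping them adds at most $2\theta\sigma\le(\epsilon/2)\Phi_i(y_i)$. Thus every round satisfies
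\[\Phi_i(z_i)\le(1+\epsilon/2)\,\Phi_i(y_i)\le e^{-\epsilon/4}\,\Phi_{i-1}(z_{i-1}).\]
For $i>r$ it follows that $\Phi_i(y_i)\le e^{-\epsilon r/4}M<\tau$. All outliers then lie in $S$, so the scan keeps all of them.
\end{proof}

As written, a round may change all $n$ coordinates, and it refers to the unknown vector $f$. The next proof carries it out implicitly.

\begin{lem}\label{lem:batch}
Suppose $G$ is stored with a $\Lambda$-guide, and we are given the $k$ updates that produce $G'$. With high probability, in time $(k+s)\poly(\Lambda,K,1/\eta)$, we can modify the structure so that it stores $G'$ with a $\Lambda Ke^\eta$-guide. Neither $S$ nor $s$ needs to be known.
\end{lem}

\begin{proof}
We first show how to run a trial in time $(k+\sigma)\poly(\Lambda,K,1/\eta)$. Throughout, backward walks and Lemma \ref{lem:sample} refer to the old graph $G$ and its guide $g$.

Let $U$ be the set of endpoints of the updated edges. A node outside $U$ has the same in-neighbors and outdegree in both graphs. Let $C_i$ consist of $U$ and the out-neighbors of $Y_{i-1}$ in $G'$. It has $O(k+\sigma)$ nodes and can be listed in time $\tilde O(k+\sigma)$. Write $\rho_i(v)=z_i(v)/f(v)$. Then $\rho_0\equiv1$, and $\rho_i(v)\in[1/K_1,K_1]$ for $v\notin Y_i$. For each round $i\ge1$, we store $\rho_i$ on $C_i$ only.

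\emph{Nodes outside $C_i$.} Here we define $y_i(v)$ to be exactly $F(z_{i-1})(v)$. Since $v\notin U$,
\begin{equation}\label{eq:mean}
\frac{y_i(v)}{f(v)}=\frac{b(v)}{x(v)}\cdot1+\sum_{u\to v}\frac{\gamma f(u)}{x(v)}\,\rho_{i-1}(u).
\end{equation}
No in-neighbor of $v$ lies in $Y_{i-1}$, so this is a convex combination of numbers in $[1/K_1,K_1]$. Hence $v$ is not an outlier and $\rho_i(v)$ equals \eqref{eq:mean}. These nodes need no work.

\emph{Reading a coordinate.} Once round $i$ is complete, we can estimate any $z_i(v)$ as follows. If $i=0$ or $v\in C_i$, we know $\rho_i(v)$. Otherwise, draw a backward walk $v=v_0,v_1,\dots$, and find the first $j<i$ with $v_j\in C_{i-j}$. Record the stored number $\rho_{i-j}(v_j)$, or record $1$ if there is no such $j$. By \eqref{eq:mean} and induction on $i$, the recorded number has mean $\rho_i(v)$. It always lies in $[1/K_1,K_1]$, because $v_{j-1}\notin C_{i-j+1}$ implies $v_j\notin Y_{i-j}$. So the average of $\poly(K,1/\eta)$ samples is within $e^{\delta/8}$ of $\rho_i(v)$ with high probability. Multiplying by an estimate of $f(v)$ from Lemma \ref{lem:sample}(b) gives $z_i(v)$ within $e^{\delta/4}$. The time is $\poly(\Lambda,K,1/\eta)$.

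\emph{Nodes in $C_i$.} For each such $v$ we need the sum of $z_{i-1}(u)$ over its in-edges in $G'$. Call an edge of $G'$ special if it is absent from $G$ or its tail is in $Y_{i-1}$. There are at most $k+\vol(Y_{i-1})$ special edges in all, and we read their terms one at a time.

Let $A(v)$ be the set of tails of the other in-edges of $v$. We obtain it from the search tree of $v$ by temporarily removing the edges absent from $G'$ and those with tail in $Y_{i-1}$. Over all $v$, this takes at most $k+\vol(Y_{i-1})$ removals. If $A(v)$ is nonempty, we note its total weight $g(A(v))$ and draw independent samples $u\in A(v)$ in proportion to $g(u)$. We then restore the tree. The quantity $g(A(v))\,z_{i-1}(u)/g(u)$ has mean $\sum_{u\in A(v)}z_{i-1}(u)$, and $z_{i-1}(u)$ is within $\Lambda K_1$ of $g(u)$. So $\poly(\Lambda,K,1/\eta)$ samples, each read as above, give this sum within $e^{\delta/2}$.

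All terms are positive, so we now have $F(z_{i-1})(v)$ within $e^{\delta/2}$. Divide by an estimate of $f(v)$ that is within $e^{\delta/2}$, call the result $\tilde\rho(v)$, and \emph{define} $y_i(v)=\tilde\rho(v)f(v)$. This is a legal choice in step 1. The outlier test and the clipping can be done exactly, by comparing $\tilde\rho(v)$ with $[1/K_1,K_1]$. A legal score is the distance from $\tilde\rho(v)$ to that interval times the estimate of $f(v)$. This completes the round within the stated time.

Now run trials with $\sigma=1,2,4,\dots$ until one succeeds. There are polynomially many samples and estimates, each using fresh randomness, so with high probability all of them behave as described. By Lemma \ref{lem:trial}(b), we stop with $\sigma\le\max(1,2s)$, after $O(\log n)$ trials. For each $v\in Y_{2r}$, read $z_{2r}(v)$. By Lemma \ref{lem:trial}(a), the result is within $e^\eta$ of $f'(v)$. For every other node $z_{2r}(v)\in I(v)$, so $f'(v)$ is within $Ke^\eta$ of $f(v)$, and hence within $\Lambda Ke^\eta$ of $g(v)$. Finally, apply the $k$ updates and replace $g$ on $Y_{2r}$ by the values read. This takes time $\tilde O(k+\sigma)$.
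\end{proof}

Each use of Lemma \ref{lem:batch} makes the guide slightly worse. We therefore arrange that every guide is only a few uses away from one computed from scratch.

\begin{proof}[Proof of Theorem \ref{thm:table}]
Let $\eta=\frac13\min(1,\ln\kappa)$ and $K=\kappa^2e^\eta$. We store the current graph with a guide $g$. The table entry of $v$ is $\epsilon\,d(v)g(v)/B$, and we refresh it whenever $d(v)$ or $g(v)$ changes.

Whenever $t$ is a multiple of $2^h$, including $t=0$, we rebuild the structure with an $e^\eta$-guide using $O(\log n)$ steps of power iteration. Since $2^h\ge n^2$, the rebuilds take total time $\tilde O(m_0+T)$.

For any other $t$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. The structure for time $t$ is obtained from the structure for time $t^-$ by applying Lemma \ref{lem:batch} to the updates in $(t^-,t]$. The chain $t,t^-,(t^-)^-,\dots$ reaches the last rebuild in at most $h$ links. So the guide is always within
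\[e^\eta(Ke^\eta)^h=\kappa^{2h}e^{(2h+1)\eta}\le\kappa^{3h}\]
of $f_t$, and the table is $\kappa^{3h}$-accurate, as required.

To recover the structure for time $t^-$, we keep a stack with one log of memory changes for each link in the current chain. The time $t^-$ lies on the chain of $t-1$, so it suffices to undo logs from the top of the stack. Each log is undone at most once, which changes the total time by only a constant factor.

It remains to bound the volumes. Let $S_t$ be the set $S$ in the call made at time $t$, and fix a $\kappa$-accurate table of cost $W_\kappa$. Consider $v\in S_t$, and let $k_v$ count the updates in $(t^-,t]$ with tail $v$. If the fixed table writes $v$ at some time $j\in(t^-,t]$, then $d_t(v)\le d_j(v)+k_v$. If it does not, then $x_t(v)$ is within $\kappa^2$ of $x_{t^-}(v)$. Since $v\in S_t$, the outdegree of $v$ must then have changed by a factor greater than $e^\eta$, and so $k_v\ge(1-e^{-\eta})d_t(v)\ge\eta\,d_t(v)/2$. Summing over $v$ gives
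\begin{equation}\label{eq:charge}
\vol(S_t)\le\bigl(\text{cost of the writes in }(t^-,t]\bigr)+\frac{2(t-t^-)}{\eta}.
\end{equation}
Intervals $(t^-,t]$ of the same length are disjoint, so each time step lies in at most $h$ of them. The sum of $k+s$ over all calls is therefore at most $h(W_\kappa+3T/\eta)$. Here $\kappa^{3h}$ and $K$ are bounded and $1/\eta=O(\log n)$, so Lemma \ref{lem:batch} gives the stated time.

Each call succeeds with high probability given any history in which the earlier calls succeeded. A union bound therefore covers adaptively chosen updates.
\end{proof}

There is a closely related problem for which no degree factor is lost. Suppose the table must have one entry for each edge $(u,v)$, approximating its traffic $\pi(u)/d(u)$, and each write costs $1$. Our search trees already hold such a table, up to the fixed scale $\epsilon/B$. Every edge leaving $S_t$ was either inserted during $(t^-,t]$ or rewritten by the competitor in that interval. So \eqref{eq:charge}, and with it the theorem, holds for this problem on graphs of arbitrary degree.

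Theorem \ref{thm:table} allows the algorithm to spend time on small fluctuations, since $\kappa$ is close to $1$. To compete with a table that records only large changes, we replace base $2$ by a larger base, which shortens the chains.

\begin{thm}\label{thm:general}
Let $h$ be an integer with $1\le h\le\lceil2\lg n\rceil$, and let $1+1/n\le\kappa\le n^{1/h}$. There is a randomized online algorithm that, with high probability, keeps a $\kappa^{3h}$-accurate table in total time
\[n^{2/h}\,\poly(\kappa^h,1/\ln\kappa)\,(m_0+T+W_\kappa).\]
Given any node $v$ and any $\alpha\in[1/n,1]$, it returns a number within $1+\alpha$ of the current $\pi(v)$, with high probability, in time $\poly(\kappa^h,1/\alpha)$.
\end{thm}

For any $\kappa$ with $2\le\kappa\le n^{o(1)}$, we may take $h=\lceil\sqrt{\lg n/\lg\kappa}\,\rceil$. Then both $n^{2/h}$ and $\kappa^h$ are $n^{o(1)}$. The total update time is $n^{o(1)}(m_0+T+W_\kappa)$, and a query with constant $\alpha$ takes time $n^{o(1)}$. In this sense, accurate queries cost almost no more than the writes needed for a very crude table.

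\begin{proof}
Repeat the previous proof in base $D=\lceil n^{2/h}\rceil$, with the same formulas for $\eta$ and $K$. Rebuild at multiples of $D^h\ge n^2$, and let $t^-$ be $t$ with its lowest nonzero base-$D$ digit set to zero. Chains still have at most $h$ links, so we always have a $\kappa^{3h}$-guide. If the zeroed digit is in position $j$, then zeroing positions $0,\dots,j$ of $t-1$ also gives $t^-$, so the stack works as before.

For each of the $h$ positions, a time step lies in at most $D-1$ of the corresponding intervals $(t^-,t]$. By \eqref{eq:charge}, the sum of $k+s$ over all calls is at most $hD(W_\kappa+3T/\eta)$. Lemma \ref{lem:batch} gives the update time, and Lemma \ref{lem:sample}(b) answers the queries.
\end{proof}

To analyze an arrival model, it is now enough to bound how much PageRank itself moves.

\begin{thm}\label{thm:orders}
Start from $n$ isolated nodes and insert $m\ge1$ edges. Let $1<\kappa\le2$.
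\begin{itemize}
\item[(a)] For the graphs and orders of \cite{lofgren} with constant branching factor, $W_\kappa=O(n\log n)$.
\item[(b)] For any graph whose edges arrive in uniformly random order,
\[\E W_\kappa=O\bigl((m+n)\log^2n/\ln\kappa\bigr).\]
\item[(c)] Let an adversary fix any graph and a time $a_e\in[0,1]$ for each edge. Let $e$ arrive at time $a_e+\nu\xi_e$, where $\nu>0$ and the $\xi_e$ are independent with density $\frac12\exp(-|\xi|)$. Then
\[\E W_\kappa=O\bigl((m+n)(1/\nu+\log n)\log n/\ln\kappa\bigr).\]
\end{itemize}
\end{thm}

The algorithm of Theorem \ref{thm:table} thus takes expected time $\tilde O(n)$, $\tilde O(m+n)$, and $\tilde O((m+n)(1+1/\nu))$ in the three cases. (We may abort any run that exceeds a fixed polynomial time, so failed runs do not affect these expectations.) The bounds hold for all our teleport weights. For personalized PageRank from one fixed source, they give relative accuracy on all scores above any fixed inverse polynomial threshold. By contrast, the number of forward walks that the Monte Carlo method needs grows as the reciprocal of the threshold.

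\begin{proof}
(a) In these instances a row of nodes is first connected to the root of a balanced tree, and then the tree edges arrive. Each edge from the row changes the PageRank of only its tail and the root. Afterwards, the PageRank of a tree node changes only when that node or one of its ancestors in the tree gains an out-edge. This happens $O(\log n)$ times. Outdegrees are bounded, so even the exact table has cost $O(n\log n)$.

For the other parts, fix a node $v$. For a graph $G$ and a non-loop edge $e$ of $G$, let
\[\psi(G,e)=\min\bigl(1,\ |\ln(x_{G-e}(v)/x_G(v))|\bigr).\]
We claim that every graph satisfies
\begin{equation}\label{eq:sens}
\sum_{e\in G}\psi(G,e)=O(\log n).
\end{equation}
Use row vectors, and let $Z=\sum_{\ell\ge0}\gamma^\ell P^\ell$, so that $x=bZ$. Let $e=(u,w)$, and let primes refer to $G-e$. Then $x'-x=\gamma x'(P'-P)Z$, and only row $u$ of $P'-P$ is nonzero.

Splitting paths at their first visit to $u$ writes $x(u)$ as $Z(u,u)$ times a quantity that does not depend on row $u$ of $P$. Since $1\le Z(u,u)\le1/\epsilon$ in both graphs, we get $x'(u)\le x(u)/\epsilon$. Row $u$ of $P'-P$ is $(P(u,\cdot)-\mathbf 1_w)/(d(u)-1)$ if $d(u)\ge2$, and it is $\mathbf 1_u-\mathbf 1_w$ if $d(u)=1$. Using $\gamma PZ\le Z$ entrywise, we find in both cases that the sum of $\gamma|((P'-P)Z)(u,v)|$ over the edges $e$ leaving $u$ is at most $4Z(u,v)$. By \eqref{eq:tail},
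\[\sum_{e\in G}\frac{|x_{G-e}(v)-x(v)|}{x(v)}\le\frac4\epsilon\cdot\frac{(xZ)(v)}{x(v)}\le\frac4\epsilon\sum_{\ell\ge0}\min(1,\gamma^\ell B/\epsilon)=O(\log n).\]
As $\min(1,|\ln\lambda|)\le2|\lambda-1|$ for $\lambda>0$, this proves \eqref{eq:sens}.

Let $e_t$ be the $t$th edge to arrive, and let $\Psi=\sum_t\psi(G_t,e_t)$. Consider the table that starts with exact values and resets an entry to its exact value whenever it ceases to be $\kappa$-accurate. It writes $v$ at most $\Psi/\ln\kappa$ times. Each write costs at most the final outdegree of $v$, and the final outdegrees sum to at most $m+n$. It remains to bound $\E\Psi$.

(b) Given $G_t$, the edge $e_t$ is uniform among its $t$ non-loop edges. By \eqref{eq:sens}, $\E\Psi=O(\log n)\sum_{t\le m}1/t=O(\log^2n)$.

(c) Let $G(y)$ be the graph at real time $y$. The density of the arrival time of $e$ at $y$ is at most $\Pr[e\in G(y)]/\nu$, and the graph $G(y)\cup\{e\}$ is independent of that arrival time. So the arrivals in the window $[-\nu\ln m,\,1+\nu\ln m]$ contribute to $\E\Psi$ at most
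\[\frac1\nu\int_{-\nu\ln m}^{1+\nu\ln m}\E\sum_{e\in G(y)}\psi(G(y),e)\,dy=O\bigl((1/\nu+\log n)\log n\bigr).\]
In expectation at most one edge arrives outside the window, and each such edge contributes at most $1$.
\end{proof}

Finally, we show that the charge for outdegree cannot be dropped. If all outdegrees are at most $\Delta$, then $W_\kappa\le\Delta N_\kappa$, so Theorem \ref{thm:table} spends time $\tilde O(\Delta)$ per necessary write. In the OMv problem, we are given a Boolean $q\times q$ matrix and then $q$ vectors, and must output each Boolean matrix-vector product before seeing the next vector. The OMv conjecture \cite{hkns} says that, for every constant $\beta>0$, this cannot be done in total time $O(q^{3-\beta})$ with success probability $2/3$.

\begin{thm}\label{thm:omv}
Assume the OMv conjecture, and let $b\equiv1$ and $\kappa=1+n^{-1/3}$. For no constant $\beta>0$ is there an online algorithm that, on every sequence of insertions and deletions, keeps a $2$-accurate table with probability $2/3$ in total time
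\[\Delta^{1-\beta}n^{o(1)}(m_0+T+N_\kappa),\]
where $\Delta$ is the largest outdegree in the sequence.
\end{thm}

\begin{proof}
Given a $q\times q$ matrix $X$, let $C=\lceil96/\gamma^4\rceil$. Create $Cq^2$ nodes that point to a node $u$. Also create a node $w$, and nodes $a_j,c_j,o_j$ for $1\le j\le q$. The node $w$ and every $a_j$ point to all of $o_1,\dots,o_q$. The node $u$ and every $c_i$ point to $o_1$. Add the edge $(a_j,c_i)$ whenever $X_{ij}=1$.

Given a vector $y$, update the graph so that $(w,a_j)$ is present exactly when $y_j=1$. Then insert $(u,w)$, read the entries of $c_1,\dots,c_q$, and delete $(u,w)$. The outdegrees of $w$ and the $a_j$ always lie in $[q,2q]$. If $(Xy)_i=0$, every in-neighbor $a_j$ of $c_i$ has $x(a_j)=1$, so $x(c_i)\le2$. If $(Xy)_i=1$, then
\[x(c_i)\ge\gamma^4Cq^2\cdot\frac12\cdot\frac1{2q}\cdot\frac1{2q}\ge12.\]
So a $2$-accurate table reveals $Xy$.

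While $(u,w)$ is absent, $w$ has no in-edges and $x(w)=1$. Its effect on the rest of the graph is that of raising some teleport weights from $1$ to at most $1+1/q$. Hence one fixed vector is $(1+1/q)$-accurate at all such times. Inserting or deleting $(u,w)$ affects only $w$ and the nodes $a_j,c_j,o_j$. Since $n=\Theta(q^2)$, we have $1+1/q\le\kappa$ for large $q$, and so $N_\kappa=O(q^2)$ over all $q$ vectors. Also $m_0+T=O(q^2)$ and $\Delta\le2q$. The supposed algorithm would solve OMv in time $q^{3-\beta+o(1)}+O(q^2)$, a contradiction.
\end{proof}

\section{Acknowledgments}
Several ideas above are borrowed. Lemma \ref{lem:sample} adapts the argument of Sinclair and Jerrum \cite{sj} to PageRank. The trial is a form of iterative hard thresholding \cite{bd,bir}, and the device of keeping more coordinates than the true support appears in \cite{jtk}. The schedule of batches follows the logarithmic method \cite{bs}. Theorem \ref{thm:orders}(b) uses the random-order argument of \cite{bcg}, applied to each score rather than to the walks. Peng, Sachdeva, Yang, and Zhao \cite{psyz} give an OMv reduction similar to that of Theorem \ref{thm:omv} for stationary distributions; ours additionally keeps the number of necessary writes small.

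\end{document}
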